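# Damping the Newton Step Can Destabilize Asynchronous GIANT-ADMM: The Exact Stepsize Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** GIANT-ADMM and Jacobi-ADMM combine local Newton-like steps with an ADMM consensus protocol, chosen for its tolerance to asynchrony and packet losses. We ask whether this tolerance survives the Newton step. We consider at least three agents, activations and losses that are i.i.d. in time, and a timescale gain that is sufficiently small for the instance at hand. In dimension at least two, we prove that GIANT-ADMM converges in mean square for all strongly convex quadratic costs if and only if its Newton stepsize satisfies $\delta\ge 1-2p_{\min}/\bar p$. Here $p_{\min}$ and $\bar p$ are the smallest and the average activation rates. Thus the full step is safe for all rates, whereas every damped step can be destabilized by a single slow agent. We compute the worst-case convergence rate exactly, to first order in the gain. Under bounded Hessian heterogeneity, we locate the unsafe stepsizes up to constant factors. For smooth strongly convex costs, the convergence results hold locally with high probability. For Jacobi-ADMM in dimension at least two, no stepsize is safe for all costs, even on a synchronous network.

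**Keywords:** distributed optimization, Newton method, ADMM, asynchrony, singular perturbations, D-stability

## 1 Introduction

Agents that cooperate on an optimization problem rarely compute at the same speed, and their messages may be lost. Distributed ADMM copes well with both difficulties: it converges for arbitrary positive activation and delivery probabilities, which the agents need not know [3, 8]. This has motivated its use as a dynamic consensus protocol [2] inside other algorithms. The first-order scheme obtained in this way, ADMM-Tracking Gradient, remains linearly convergent over asynchronous and lossy networks [5].

Less is known about second-order methods. Robust Newton–Raphson consensus [4] converges locally over such networks for a small gain, but it also runs consensus on the Hessians. The asynchronous method of [10] solves a penalized reformulation. Network-GIANT [11], a decentralized version of GIANT [12], exchanges only vectors and uses the local Hessians as preconditioners. Its recent analysis [7] concerns synchronous networks. It gives a sufficient upper bound on the stepsize, and a local rate when the arithmetic and harmonic means of the Hessians are close.

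Carnevale, Bastianello, Notarstefano and Carli [6] introduced GIANT-ADMM and Jacobi-ADMM to join local Newton-like steps with the robustness of ADMM. Both schemes have a timescale gain $\gamma$ and a Newton stepsize $\delta$. The analysis in [6] treats the two together and gives semi-global linear convergence on synchronous networks, for small $\gamma$ and small $\delta<1$. The simulations there use $\delta=1$, and asynchrony is not analyzed.

In this paper we ask which Newton stepsizes preserve the robustness of ADMM. One would expect a smaller step to be safer. For GIANT-ADMM, however, the stepsizes that work for all costs are characterized by a *lower* bound on $\delta$, which we determine exactly. Below this bound there are quadratic costs for which the algorithm diverges in mean, on every connected graph and however small $\gamma$ is. For $\delta\ge1$, no similarity among the Hessians is needed, and the first-order term of the rate has a bound that does not involve them. Jacobi-ADMM has no such property. To our knowledge, no necessary and sufficient stepsize condition was previously available for an asynchronous GIANT-type method.

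As in [5, 6], we use singular perturbations to pass to a reduced system. Stability of this system for all activation rates is an instance of block D-stability [1, 9]. The main new step reduces its spectrum, for arbitrary noncommuting Hessians, to a scalar equation that can be settled by comparing phases.

Section 2 gives the setup, and Section 3 states the algorithms and the results. Section 4 contains the proofs, and Section 5 works out an example.

**Notation.** We write $\mathbf 1:=1_N\otimes I_n$ and $J:=\mathbf 1\mathbf 1^\top/N$. Averages over the agents are denoted by $\langle\cdot\rangle$, with operations taken agentwise. For example, $\langle\theta H\rangle=\frac1N\sum_i\theta_iH_i$. The symbol $^*$ denotes the conjugate transpose, and $\|w\|_Q^2:=w^*Qw$. We repeatedly use Hurwitz's theorem: if holomorphic functions converge locally uniformly on a domain to a function that is not identically zero, then each zero of the limit is a limit of their zeros.

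## 2 Problem Setup

A network of $N\ge3$ agents aims to solve
$$\min_{x\in\mathbb R^n}\ \sum_{i=1}^N f_i(x).\tag{1}$$
Agent $i$ knows $f_i$ and communicates with its $d_i$ neighbors $\mathcal N_i$ in a graph $\mathcal G$.

**Assumption 1.** *[Graph] $\mathcal G$ is undirected and connected.*

**Assumption 2.** *[Cost functions] Each $f_i$ is $\mathcal C^3$, and $cI\preceq\nabla^2f_i\preceq LI$ for some $0<c\le L$.*

We denote the solution of (1) by $x^\star$ and set $H_i:=\nabla^2f_i(x^\star)$. "All costs" means all costs satisfying Assumption 2, with any $c$ and $L$. Every $N$-tuple of symmetric positive definite matrices $H_i$ arises from quadratic costs.

The variable $\xi_i^t$ records whether agent $i$ updates its estimate at time $t$. The variable $\beta_{ij}^t$ records whether it receives a message from $j\in\mathcal N_i$.

**Assumption 3.** *[Activations and losses] The vectors $(\xi^t,\beta^t)$, $t\in\mathbb N$, are i.i.d. with entries in $[0,1]$. Their means $p_i:=\mathbb E\xi_i^t$ and $q_{ij}:=\mathbb E\beta_{ij}^t$ are positive.*

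Dependence within a time step is arbitrary, so one may require that only active agents transmit. Values in $\{0,1\}$ model asynchrony and losses. The choice $\xi_i^t\equiv p_i$, $\beta_{ij}^t\equiv1$ models a deterministic network with unequal gains. We label the agents so that $p_1\le\dots\le p_N$ and set $\bar p:=\langle p\rangle$.

## 3 Asynchronous GIANT-ADMM and Jacobi-ADMM

Fix $\rho>0$, $\alpha\in(0,1)$ and $\delta>0$. Starting from arbitrary $x_i^0\in\mathbb R^n$ and $z_{ij}^0\in\mathbb R^{2n}$, agent $i$ runs
$$\begin{aligned}
\begin{bmatrix}y_i^t\\ s_i^t\end{bmatrix}&=\frac1{1+\rho d_i}\Big(\begin{bmatrix}x_i^t\\ \nabla f_i(x_i^t)\end{bmatrix}+\sum_{j\in\mathcal N_i}z_{ij}^t\Big),\\
x_i^{t+1}&=x_i^t+\gamma\xi_i^tu_i^t,\qquad u_i^t:=y_i^t-x_i^t-\delta\,\mathcal H_i(x_i^t)^{-1}s_i^t,\\
z_{ij}^{t+1}&=z_{ij}^t+\alpha\beta_{ij}^t\Big(-z_{ij}^t-z_{ji}^t+2\rho\begin{bmatrix}y_j^t\\ s_j^t\end{bmatrix}\Big).
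\end{aligned}\tag{2}$$
GIANT-ADMM uses $\mathcal H_i=\nabla^2f_i$, and Jacobi-ADMM uses its diagonal part. For $\xi\equiv\beta\equiv1$ these are Algorithms 1 and 2 of [6].

Let $H$, $\mathcal H$ and $\Lambda$ be block diagonal with blocks $H_i$, $\mathcal H_i(x^\star)$ and $p_iI_n$, respectively. Define
$$\mathcal A:=-\Lambda\big(I-J+\delta\mathcal H^{-1}JH\big),\qquad r:=-\max\{\operatorname{Re}\lambda:\lambda\in\operatorname{spec}\mathcal A\}.\tag{3}$$
We call $r$ the *margin*. It does not depend on $\mathcal G$, $\rho$, $\alpha$ or the $q_{ij}$, and it governs (2) for small $\gamma$.

**Proposition 1.** *Consider either algorithm under Assumptions 1–3, and let $\tilde x^t:=x^t-\mathbf 1x^\star$.*

*(i) If the costs are quadratic, then, as $\gamma\downarrow0$,*
$$\sup_{x^0,z^0}\ \limsup_{t\to\infty}\big(\mathbb E\|\tilde x^t\|^2\big)^{1/(2t)}=1-\gamma r+o(\gamma).$$
*If moreover $r<0$, then $\limsup_t\|\mathbb E\tilde x^t\|^{1/t}>1$ for each sufficiently small $\gamma$ and almost every $(x^0,z^0)$.*

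*(ii) For general costs, let $0<r_0<r$ and $\varsigma\in(0,1)$. There is $\varepsilon>0$ with the following property. If $\|\tilde x^0\|\le\varepsilon$, $z^0$ is arbitrary, and $\gamma$ is sufficiently small (depending also on $z^0$), then with probability at least $1-\varsigma$ we have $\|\tilde x^t\|\le(1-\gamma r_0)^t$ for all $t$.*

The admissible $\gamma$ depends on the costs and on the network, as it does in [6]. Our question concerns $\delta$. Set $\eta:=1-\delta$ and
$$p_\star:=\begin{cases}p_1,&n\ge2,\\ (p_1+p_2)/2,&n=1.\end{cases}$$
For $\delta<1$, let $\sigma_0$ be the unique solution in $(0,p_1)$ of $\eta\langle p/(p-\sigma_0)\rangle=1$.

**Theorem 1.** *Consider GIANT-ADMM under Assumptions 1–3, with $N$, $n$, $p$ and $\delta$ fixed. The margin is positive for all costs if and only if*
$$\delta\ \ge\ 1-\frac{2p_\star}{\bar p}.\tag{4}$$
*Moreover,*
$$\inf_{\text{costs}}r=\begin{cases}p_1,&\delta\ge1,\\[2pt] \min\big\{\sigma_0,\ p_\star-\tfrac12(1-\delta)\bar p\big\},&\delta<1.\end{cases}\tag{5}$$

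In particular, a stepsize is safe for all costs and all activation rates exactly when $\delta\ge1$. For $n\ge2$, all stepsizes are safe exactly when no agent is slower than half the average rate.

The instability requires dissimilar Hessians. Call them *$\kappa$-similar* if $H_i\preceq\kappa H_j$ for all $i,j$. This always holds with $\kappa=L/c$.

**Theorem 2.** *Consider GIANT-ADMM under Assumptions 1–3, with $\delta\in(0,1)$.*

*(i) If the Hessians are $\kappa$-similar and $\kappa\delta(1-\delta)^4\le1/34$, then $r>0$ for all $N$, $n$ and $p$.*

*(ii) If $\kappa\delta(1-\delta)^4\ge10^5$, there are activation rates and quadratic costs with $N=3$, $n=1$ and $\kappa$-similar Hessians for which $r<0$.*

For large $\kappa$, the unsafe stepsizes therefore range from order $1/\kappa$ up to a distance of order $\kappa^{-1/4}$ from the full step. The constants are not optimized.

**Theorem 3.** *Consider Jacobi-ADMM under Assumptions 1–3, with $n\ge2$. For every $\delta>0$ and every $p$, including $p_i\equiv1$, we have $\inf_{\text{costs}}r=-\infty$.*

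These results are consistent with [6], where the bound on $\delta$ depends on the costs. They are proved in Sections 4.4–4.7.

## 4 Convergence Analysis

Sections 4.1 and 4.2 adapt the decomposition of [5, 6] to random updates. Section 4.3 contains the spectral analysis on which the theorems rest.

### 4.1 The Algorithms as Singularly Perturbed Systems

Let $A$ be block diagonal with blocks $1_{d_i}\otimes I_{2n}$, and let $P$ exchange $z_{ij}$ and $z_{ji}$. Let $v(x)$ stack the pairs $(x_i,\nabla f_i(x_i))$. Let $\Xi^t$ and $B^t$ be diagonal with blocks $\xi_i^tI_n$ and $\beta_{ij}^tI_{2n}$. Set
$$\mathcal M:=(I+\rho A^\top A)^{-1},\qquad F:=I+P-2\rho PA\mathcal MA^\top .$$
The stack of the pairs $(y_i^t,s_i^t)$ is $\mathcal M(v(x^t)+A^\top z^t)$, and
$$z^{t+1}=z^t+\alpha B^t\big(2\rho PA\mathcal Mv(x^t)-Fz^t\big).$$

We have $I-F=PR$, where $R:=2\rho A\mathcal MA^\top-I$ is symmetric with spectrum in $[-1,1)$ and $\ker(R+I)=\ker A^\top$. Since $Fz=0$ implies $\|Rz\|=\|z\|$, we get
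$$\|I-F\|\le1,\qquad \ker F\subseteq\ker A^\top.\tag{6}$$

Let $\mathcal J:=\frac1N1_N1_N^\top\otimes I_{2n}$. By connectivity, for every $v$ there is a flow $\phi$ with $P\phi=-\phi$ and $A^\top\phi=(\mathcal J-I)v$. Take the flow of minimum norm and define the linear map $Zv:=\rho A\mathcal Jv+\phi$. Using $PA\mathcal J=A\mathcal J$, we obtain
$$\mathcal M(v+A^\top Zv)=\mathcal Jv,\qquad FZv=2\rho PA\mathcal Mv .$$

Let $Q$ be diagonal with blocks $q_{ij}^{-1}I_{2n}$. Let $\Pi$ be the $Q$-orthogonal projection whose kernel is $\ker F$, and set $e^t:=\Pi(z^t-Zv(x^t))$. By (6), the stack of the pairs $(y_i^t,s_i^t)$ equals $\mathcal Jv(x^t)+\mathcal MA^\top e^t$, and
$$\begin{aligned}\tilde x^{t+1}&=\tilde x^t+\gamma\Xi^tu^t,\\ e^{t+1}&=\Pi(I-\alpha B^tF)e^t-\Pi Z\big(v(x^{t+1})-v(x^t)\big).\end{aligned}\tag{7}$$
Since $\sum_i\nabla f_i(x^\star)=0$ and $\|\mathcal H_i(\cdot)^{-1}\|\le1/c$, Taylor expansion gives
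$$\Lambda u^t=\mathcal A\tilde x^t+O(\|e^t\|)+O(\|\tilde x^t\|^2)\qquad\text{for }\|\tilde x^t\|\le1.\tag{8}$$
For quadratic costs, (7) is linear and (8) holds globally without its last term.

### 4.2 Boundary Layer System

The next lemma uses the standard device of weighting by inverse probabilities; see [8].

**Lemma 1.** *There is $\epsilon\in(0,1)$ such that $\mathbb E\|\Pi(I-\alpha B^tF)e\|_Q^2\le(1-\epsilon)\|e\|_Q^2$ for all $e\in\operatorname{ran}\Pi$.*

*Proof.* By (6), $2e^\top Fe\ge\|Fe\|^2$. Also $\mathbb E[QB^t]=I$ and $\mathbb E[B^tQB^t]\preceq I$. Hence
$$\mathbb E\|(I-\alpha B^tF)e\|_Q^2\le\|e\|_Q^2-\alpha(1-\alpha)\|Fe\|^2 .$$
The claim follows because $F$ is injective on $\operatorname{ran}\Pi$ and $\Pi$ is nonexpansive in $\|\cdot\|_Q$. □

### 4.3 Reduced System

By (8), the averaged and linearized reduced system is $\dot x=\mathcal Ax$. The full GIANT step has a special structure. For $\delta=1$,
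$$\Lambda^{-1}H\mathcal A=-H-(JH-HJ),$$
and the commutator is skew-symmetric. Thus $\sum_i\|x_i\|_{H_i}^2/p_i$ is a Lyapunov function. To treat every $\delta$, we study the spectrum.

For $\lambda\notin\{-p_1,\dots,-p_N\}$, put $\theta_i:=p_i/(\lambda+p_i)$ and $\bar\theta:=\langle\theta\rangle$. Write
$$\lambda I-\mathcal A=(\lambda I+\Lambda)-\frac1N\Lambda\begin{bmatrix}\mathbf 1&-\delta\mathcal H^{-1}\mathbf 1\end{bmatrix}\begin{bmatrix}\mathbf 1^\top\\ \mathbf 1^\top H\end{bmatrix}.$$
The matrix determinant lemma gives
$$\det(\lambda I-\mathcal A)=\det\Gamma(\lambda)\prod_i(\lambda+p_i)^n,\quad
\Gamma:=\begin{bmatrix}(1-\bar\theta)I&\delta\langle\theta\mathcal H^{-1}\rangle\\ -\langle\theta H\rangle&I+\delta\langle\theta H\mathcal H^{-1}\rangle\end{bmatrix}.\tag{9}$$

In the rest of this subsection we consider GIANT-ADMM, so $\mathcal H=H$. Define
$$X:=\langle\theta H\rangle,\quad Y:=\langle\theta H^{-1}\rangle,\quad K:=YX-\bar\theta^2I,\quad \varphi:=1-\eta\bar\theta .$$
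The diagonal blocks of $\Gamma$ are scalar, and $(1-\bar\theta)(1+\delta\bar\theta)=\varphi-\delta\bar\theta^2$. Therefore
$$\det\Gamma=\det(\varphi I+\delta K).\tag{10}$$
For $n=1$, expanding the product gives
$$K=\frac1{N^2}\sum_{i<j}\frac{(H_i-H_j)^2}{H_iH_j}\,\theta_i\theta_j.\tag{11}$$
The following lemma replaces (11) in higher dimension.

**Lemma 2.** *Let $\operatorname{Re}\lambda>-p_1$, and let $k\ne0$ be an eigenvalue of $K(\lambda)$. There are a real $\chi\neq0$ and weights $m_i\ge0$ with $\langle m\rangle=1$ such that*
$$k=\chi^2\Big(\frac{\hat p}{\lambda+\hat p}\Big)^2,\qquad \hat p:=\langle m/p\rangle^{-1}\in[p_1,p_N].\tag{12}$$
*If the Hessians are $\kappa$-similar, then also $m_i\le4\kappa|\theta_i|^2/|k|$ for all $i$.*

*Proof.* Let $Ka=ka$ with $a\ne0$. Choose a square root $\zeta$ of $-k$ such that $\zeta+\bar\theta\ne0$, and set
$$b:=\frac{Xa}{\zeta+\bar\theta},\qquad w_i:=\frac{\theta_i}{\zeta}\big(a-H_i^{-1}b\big).$$
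Since $YXa=(\bar\theta^2-\zeta^2)a$, we have $Yb=(\bar\theta-\zeta)a$. It follows that $\langle w\rangle=a$ and $\langle Hw\rangle=b$. In particular $w\ne0$, so we can scale $a$ to make the weights $m_i:=w_i^*H_iw_i$ have average one.

Multiply the identity $\zeta\theta_i^{-1}H_iw_i=H_ia-b$ by $w_i^*$ and average:
$$\zeta\langle m/\theta\rangle=b^*a-a^*b=:\mathrm i\chi,\qquad\chi\in\mathbb R .$$
Here $\langle m/\theta\rangle=(\lambda+\hat p)/\hat p\neq0$. Squaring gives (12).

If the Hessians are $\kappa$-similar, convexity yields
$$\|a\|_{H_i}^2\le\frac1N\sum_j\|w_j\|_{H_i}^2\le\kappa,\qquad \|b\|_{H_i^{-1}}^2\le\frac1N\sum_j\|H_jw_j\|_{H_i^{-1}}^2\le\kappa .$$
Thus $|k|m_i/|\theta_i|^2=\|a-H_i^{-1}b\|_{H_i}^2\le4\kappa$. □

The Hessians enter (10) only through $K$. The next lemma controls the other term.

**Lemma 3.** *Let $\delta<1$ and $\lambda=-\sigma+\mathrm i\omega$, with $\sigma<\sigma_0$ and $\omega>0$. Then $\varphi(\lambda)\ne0$ and*
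$$0<\arg\varphi(\lambda)\le\arctan(\eta\bar p/\omega).$$

*Proof.* Put $g_i:=p_i-\sigma>0$ and $h_i:=g_i^2+\omega^2$. Then
$$\operatorname{Im}\varphi=\eta\omega\langle p/h\rangle>0,\qquad\operatorname{Re}\varphi=1-\eta\langle pg/h\rangle .$$
The sequences $g_i$ and $g_i^2/h_i$ are nondecreasing. Chebyshev's sum inequality with weights $p_i/g_i$ gives
$$\bar p\,\langle pg/h\rangle\le\langle p/g\rangle\langle pg^2/h\rangle .$$
Since $\sigma<\sigma_0$, we have $\eta\langle p/g\rangle<1$. Hence
$$\eta\bar p\langle pg/h\rangle\le\langle pg^2/h\rangle=\bar p-\omega^2\langle p/h\rangle ,$$
which is equivalent to $\eta\bar p\operatorname{Re}\varphi\ge\omega\operatorname{Im}\varphi$. □

### 4.4 Proof of Proposition 1

Take any real numbers $r_0<r_1<r$, and choose $S\succ0$ with $S\mathcal A+\mathcal A^\top S\preceq-2r_1S$. Let $W:=\|\tilde x\|_S^2$ and $U:=\|e\|_Q^2$. Below, $C$ denotes constants independent of $\gamma\le1$, and $\mathbb E_t$ is the expectation given the past. For $\|\tilde x^t\|\le1$, equations (7), (8) and Lemma 1 give
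$$\begin{aligned}
\mathbb E_tW^{t+1}&\le(1-2\gamma r_1+C\gamma\|\tilde x^t\|)W^t+C\gamma\sqrt{W^tU^t}+C\gamma^2(W^t+U^t),\\
\mathbb E_tU^{t+1}&\le(1-\epsilon+C\gamma)U^t+C\gamma\sqrt{W^tU^t}+C\gamma^2W^t .
\end{aligned}$$
Set $V:=W+\sqrt\gamma\,U$. Using $2\gamma\sqrt{WU}\le\gamma^{5/4}W+\gamma^{3/4}U$, we obtain
$$\mathbb E_tV^{t+1}\le\big(1-2\gamma r_1+C\gamma\|\tilde x^t\|+C\gamma^{5/4}\big)W^t+\big(1-\epsilon+C\gamma^{1/4}\big)\sqrt\gamma\,U^t .$$
Thus there is $\varepsilon_0\in(0,1]$ such that, for all small $\gamma$,
$$\mathbb E_tV^{t+1}\le(1-\gamma r_0)^2V^t\qquad\text{whenever }\|\tilde x^t\|\le\varepsilon_0.\tag{13}$$
For quadratic costs, the term $C\gamma\|\tilde x^t\|$ is absent and (13) holds everywhere. Since $r_0<r$ is arbitrary, this proves the upper bound in (i).

For (ii), let $T$ be the first time at which $\|\tilde x^t\|>\varepsilon_0$. By (13), $(1-\gamma r_0)^{-2(t\wedge T)}V^{t\wedge T}$ is a nonnegative supermartingale. By the maximal inequality, it stays below $V_{\max}:=\lambda_{\min}(S)\varepsilon_0^2$ with probability at least $1-V^0/V_{\max}$. On that event, $T=\infty$ and $\|\tilde x^t\|\le\varepsilon_0(1-\gamma r_0)^t$ for all $t$. Finally, $V^0=W^0+\sqrt\gamma\,U^0\le\varsigma V_{\max}$ when $\varepsilon$ and then $\gamma$ are small enough.

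For the lower bound in (i), note that $(\xi^t,\beta^t)$ is independent of $(\tilde x^t,e^t)$. The mean of (7) therefore evolves on $\mathbb R^{Nn}\times\operatorname{ran}\Pi$ through a matrix
$$\mathcal T_\gamma=\begin{bmatrix}I+\gamma\mathcal A&\gamma C_1\\ \gamma C_2&\Phi+\gamma C_3\end{bmatrix},$$
where $\Phi$ and the $C_j$ do not depend on $\gamma$. By Lemma 1 and Jensen's inequality, $\Phi$ is Schur. As $\gamma\downarrow0$, locally uniformly in $\lambda$,
$$\gamma^{-Nn}\det\big((1+\gamma\lambda)I-\mathcal T_\gamma\big)\to\det(\lambda I-\mathcal A)\det(I-\Phi).$$
By Hurwitz's theorem, $\mathcal T_\gamma$ has an eigenvalue $1+\gamma\lambda_\gamma$, where $\lambda_\gamma$ tends to an eigenvalue of $\mathcal A$ with real part $-r$. For small $\gamma$ it is not an eigenvalue of $\Phi+\gamma C_3$, so its eigenvector has a nonzero $\tilde x$-component.

The real initial states with $\limsup_t\|\mathbb E\tilde x^t\|^{1/t}<|1+\gamma\lambda_\gamma|$ form a subspace. This subspace is proper, because it cannot contain both the real and the imaginary part of that eigenvector. The map $(x^0,z^0)\mapsto(\tilde x^0,e^0)$ is affine and onto, and $|1+\gamma\lambda_\gamma|=1-\gamma r+o(\gamma)$. Together with $\|\mathbb E\tilde x^t\|^2\le\mathbb E\|\tilde x^t\|^2$, this proves (i). □

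### 4.5 Proof of Theorem 1

**Lower bound on the margin.** Let $\lambda=-\sigma+\mathrm i\omega$ be an eigenvalue of $\mathcal A$. Since $\mathcal A$ is real, we may take $\omega\ge0$. Suppose that $\sigma<p_1$ if $\delta\ge1$, and that $\sigma<\sigma_0$ if $\delta<1$. By (9) and (10), $k:=-\varphi/\delta$ is an eigenvalue of $K$.

If $\omega=0$, then $\varphi>0$, so $k<0$. This contradicts (12), and hence $\omega>0$. Moreover $k\ne0$: for $\delta\ge1$ we have $\operatorname{Re}\varphi\ge1$, and for $\delta<1$ Lemma 3 applies. Thus (12) gives
$$\arg\varphi=2\arctan\frac{\hat p-\sigma}{\omega}\in(0,\pi).\tag{14}$$

If $\delta\ge1$, then $\operatorname{Im}\varphi=(\delta-1)\operatorname{Im}\bar\theta\le0$, contradicting (14). Hence $r\ge p_1$.

Let now $\delta<1$, and put $\psi_i:=\arctan((p_i-\sigma)/\omega)\in(0,\pi/2)$. By (14), $\arg\varphi\ge2\psi_1$. If $n=1$, then (11) expresses $\varphi=-\delta K$ as a nonnegative combination of the numbers $-\theta_i\theta_j$, $i<j$. Their arguments are $\psi_i+\psi_j\in(0,\pi)$, so $\arg\varphi\ge\psi_1+\psi_2$. In either case, Lemma 3 and the strict subadditivity of $\arctan$ on $(0,\infty)$ give
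$$\arctan\frac{2(p_\star-\sigma)}\omega<\arg\varphi\le\arctan\frac{\eta\bar p}\omega .$$
Every eigenvalue therefore satisfies $\sigma\ge\sigma_0$ or $\sigma>p_\star-\eta\bar p/2$. This proves "$\ge$" in (5). Since the second inequality is strict, it also proves that (4) is sufficient, including the case of equality.

**Upper bound on the margin.** We give four families of quadratic instances. Each extends to higher dimension by appending an identity block to every $H_i$, which keeps all existing eigenvalues of $\mathcal A$.

*(a) The value $\sigma_0$.* For identical Hessians, $K=0$. If $\delta<1$, then $\varphi(-\sigma_0)=0$, and so $r\le\sigma_0$.

*(b) The value $p_1$.* Take $n=1$, $H_2=M$, $H_3=1/M$, and $H_i=1$ otherwise. By (9)–(11), as $M\to\infty$,
$$M^{-2}\det(\lambda I-\mathcal A)\to\frac{\delta p_2p_3}{N^2}\prod_{i\ne2,3}(\lambda+p_i)$$
coefficientwise. Some eigenvalue therefore tends to $-p_1$.

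*(c) Two slow agents, $n=1$.* Take $H_1=M$, $H_2=1/M$, and $H_i=1$ otherwise. By (11), the equation $\det\Gamma=0$ has the form
$$\varphi(\lambda)+\frac{\mu^2}{(\lambda+p_1)(\lambda+2p_\star-p_1)}+\mu'E(\lambda)=0,\tag{15}$$
where
$$\mu=\frac{\sqrt{\delta p_1p_2}}N\Big(M-\frac1M\Big),\quad \mu'=M+\frac1M-2,\quad E=\frac{\delta}{N^2}(\theta_1+\theta_2)\sum_{j\ge3}\theta_j .$$

*(d) One slow agent, $n=2$.* Fix $\tau>0$, let $\cosh\vartheta=1+N\tau$, and take
$$H_1=\begin{bmatrix}\cosh\vartheta&\sinh\vartheta\\ \sinh\vartheta&\cosh\vartheta\end{bmatrix},\quad H_2=\begin{bmatrix}1&0\\0&M\end{bmatrix},\quad H_3=\begin{bmatrix}1&0\\0&1/M\end{bmatrix},$$
with $H_i=I$ otherwise. Then $X_{11}=Y_{11}=\bar\theta+\tau\theta_1$, and the off-diagonal entries of $X$ and $Y$ do not depend on $M$. Also $X_{22}=M\theta_2/N+O(1)$ and $Y_{22}=M\theta_3/N+O(1)$. From
$$\det\Gamma=(\varphi-\delta\bar\theta^2)^2+\delta(\varphi-\delta\bar\theta^2)\operatorname{tr}(YX)+\delta^2\det X\det Y$$
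we obtain, locally uniformly away from the poles,
$$M^{-2}\det\Gamma\to\frac{\delta\theta_2\theta_3}{N^2}\big(\varphi+\delta\tau^2\theta_1^2+2\delta\tau\theta_1\bar\theta\big).$$
The last factor is the left side of (15) with $p_\star=p_1$, $\mu=\sqrt\delta\,\tau p_1$, $\mu'=\tau$ and $E=2\delta\theta_1\bar\theta$. By Hurwitz's theorem, each of its nonreal zeros is a limit of eigenvalues as $M\to\infty$.

It remains to solve (15) as $M\to\infty$ in (c) and as $\tau\to\infty$ in (d). In both cases $\mu\to\infty$, the ratio $\mu'/\mu$ tends to a real number $\mu_0$, and $E(\lambda)=E_0\lambda^{-2}+O(\lambda^{-3})$ with $E_0$ real. Substitute $\lambda=\mathrm i\mu+\ell$. Locally uniformly in $\ell$, the three terms of (15) are
$$1-\frac{\eta\bar p}{\mathrm i\mu},\qquad -1+\frac{2\ell+2p_\star}{\mathrm i\mu},\qquad-\frac{\mu_0E_0}{\mu},$$
each up to $o(1/\mu)$. After multiplication by $\mathrm i\mu$, their sum converges to $2\ell+2p_\star-\eta\bar p-\mathrm i\mu_0E_0$. By Hurwitz's theorem, (15) has nonreal roots with
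$$\operatorname{Re}\lambda\to\eta\bar p/2-p_\star .$$
Hence $\inf r\le p_\star-\eta\bar p/2$. Together with (a) and (b), this proves (5). If (4) fails, this bound is negative, so (4) is also necessary. □

**Remark 1.** The instability comes from the Newton preconditioner. For ADMM-Tracking Gradient, $\mathcal H=I$, and a nonzero $(a,b)\in\ker\Gamma$ gives a nonzero vector $a-\delta b$ in the kernel of $(1-\bar\theta)I+\delta\langle\theta H\rangle$. For $\operatorname{Re}\lambda\ge0$ this matrix has positive definite Hermitian part. The margin of the first-order scheme is thus positive for all $\delta$ and $p$.

### 4.6 Proof of Theorem 2

**(i)** Suppose that $r\le0$. The matrices $(1-\tau)H_1+\tau H_i$ are $\kappa$-similar for every $\tau\in[0,1]$. At $\tau=0$ the margin is positive, since $K=0$ and $|\varphi|\ge\delta$ on the closed right half-plane. By continuity, some $\kappa$-similar instance has an eigenvalue $\lambda=\mathrm i\omega$ with $\omega\ge0$. Section 4.5 shows that $\omega>0$, that Lemma 2 applies with $k=-\varphi/\delta$, and that (14) holds with $\sigma=0$.

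Put $\nu_i:=\omega/p_i$ and $\hat\nu:=\omega/\hat p=\langle m\nu\rangle$. Then $\theta_i=1/(1+\mathrm i\nu_i)$, so $\operatorname{Re}\theta_i=|\theta_i|^2$ and $\nu_i^2|\theta_i|^2=1-|\theta_i|^2$. Writing $\bar\theta=\theta_R-\mathrm i\theta_I$, we have
$$0<\theta_I\le\tfrac12,\qquad\theta_I^2\le\langle|\theta|^2\rangle=\theta_R,\qquad\operatorname{Re}\varphi=1-\eta\theta_R\ge\max\{\delta,1-\theta_R\}.$$
By (14), $\arg\varphi=2\arctan(1/\hat\nu)$. Since $\operatorname{Re}\varphi>0$, this forces $\hat\nu>1$. Jensen's inequality and Lemma 2 then give
$$1<\hat\nu^2\le\langle m\nu^2\rangle\le\frac{4\kappa\delta(1-\theta_R)}{|\varphi|}\le4\kappa\delta.\tag{16}$$

We need a second lower bound on $\hat\nu$. Let $(a,b)\ne0$ lie in $\ker\Gamma$, so that
$$Xa=(1+\delta\bar\theta)b,\qquad\delta Yb=-(1-\bar\theta)a .$$
Then $a\ne0$. Since $\operatorname{Re}(a^*Xa)>0$, also $a^*b\ne0$, and we normalize $|a^*b|=1$. Write $a^*Xa=X_R-\mathrm iX_I$ and $b^*Yb=Y_R-\mathrm iY_I$. These four real numbers are positive, and
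$$-(X_R-\mathrm iX_I)(Y_R-\mathrm iY_I)=\varphi/\delta-\bar\theta^2.\tag{17}$$
By Cauchy–Schwarz, $(a^*H_ia)(b^*H_i^{-1}b)\ge1$ for each $i$. A second application gives
$$X_RY_R=\langle|\theta|^2a^*Ha\rangle\langle|\theta|^2b^*H^{-1}b\rangle\ge\theta_R^2 .$$
The real part of (17) now yields
$$X_IY_I=X_RY_R+\operatorname{Re}\varphi/\delta-\theta_R^2+\theta_I^2\ge1 .$$
Its imaginary part yields
$$\eta\theta_I/\delta+2\theta_R\theta_I=X_RY_I+X_IY_R\ge2\sqrt{X_RY_RX_IY_I}\ge2\theta_R .$$
As $2\theta_I\le1$, we get $\eta\theta_I/\delta\ge\theta_R\ge\theta_I^2$, and so $\theta_I\le\eta/\delta$. Consequently
$$\frac2{\hat\nu}<\tan\arg\varphi=\frac{\eta\theta_I}{\operatorname{Re}\varphi}\le\frac{\eta^2}{\delta^2}.$$
Combining this with (16) and $\eta+\delta=1$ gives
$$\kappa\delta\eta^4>\max\{\eta^4/4,\ \delta^4\}\ge(\sqrt2-1)^4>1/34,$$
which proves (i).

**(ii)** Take $(H_1,H_2,H_3)=(M,1/M,1)$ with $M=\sqrt\kappa$, and activation rates $(p_1,p_1,1)$. Put $\kappa_1:=(M-1/M)^2$ and $\kappa_2:=M+1/M-2\le\sqrt{\kappa_1}$. By (9)–(11), the characteristic polynomial is $\lambda^3+a_2\lambda^2+a_1\lambda+a_0$, where
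$$\begin{aligned}
a_2&=(1+2p_1)(1-\eta/3),\\
a_1&=(p_1^2+2p_1)(1-2\eta/3)+\tfrac\delta9(p_1^2\kappa_1+2p_1\kappa_2),\\
a_0&=\delta p_1^2+\tfrac\delta9p_1^2(\kappa_1+2\kappa_2).
\end{aligned}\tag{18}$$
These coefficients are positive, so by Routh's criterion $r$ has the sign of $a_1a_2-a_0$. Choose $p_1=\eta/12$. Then $a_2\le1-\eta/6$, and
$$a_0-a_1a_2\ge p_1\Big(\frac{\delta\eta^2\kappa_1}{648}-3-\frac{2\delta\sqrt{\kappa_1}}9\Big).$$
Since $\kappa_1\ge\kappa-2$, the hypothesis gives $\delta\eta^4\kappa_1>288^2$. Hence $\delta\eta^2\kappa_1/1296$ exceeds both $3$ and $2\delta\sqrt{\kappa_1}/9$, and therefore $r<0$. □

### 4.7 Proof of Theorem 3

As in Section 4.5, it suffices to treat $n=2$. Take
$$H_1=\begin{bmatrix}M&1/2\\1/2&1/M\end{bmatrix},\qquad H_2=\begin{bmatrix}1/M&1/2\\1/2&M\end{bmatrix},$$
with $H_i=I$ otherwise. Substitute $\lambda=M\ell/N$ in (9). As $M\to\infty$, we have $M\theta_i/N\to p_i/\ell$ locally uniformly in $\ell\ne0$. Thus $\bar\theta\to0$ and
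$$\langle\theta H\rangle\to\frac1\ell\begin{bmatrix}p_1&0\\0&p_2\end{bmatrix},\quad
\langle\theta\mathcal H^{-1}\rangle\to\frac1\ell\begin{bmatrix}p_2&0\\0&p_1\end{bmatrix},\quad
\langle\theta H\mathcal H^{-1}\rangle\to\frac1{2\ell}\begin{bmatrix}0&p_1\\p_2&0\end{bmatrix}.$$
Taking a Schur complement gives
$$\det\Gamma\to\Big(1+\frac{\delta p_1p_2}{\ell^2}\Big)^2-\frac{\delta^2p_1p_2}{4\ell^2}.$$
The limit vanishes at the roots of $\ell^2-\frac\delta2\sqrt{p_1p_2}\,\ell+\delta p_1p_2$, which have positive real part. By Hurwitz's theorem, $\mathcal A$ has an eigenvalue whose real part grows linearly in $M$. Hence $r\to-\infty$. □

## 5 Numerical Example

Consider three scalar quadratic costs with curvatures $(10^3,10^{-3},1)$ and activation probabilities $(0.1,0.1,1)$. Evaluating (18) gives
$$a_1a_2-a_0\approx453.37\,\delta^2-206.57\,\delta+0.056,$$
with roots $\delta_-\approx2.7\cdot10^{-4}$ and $\delta_+\approx0.455$. Proposition 1 then determines the behavior of GIANT-ADMM for small $\gamma$, for any connected graph and any $\rho$, $\alpha$ and positive delivery probabilities.

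| Stepsize | Behavior |
|---|---|
| $0<\delta<\delta_-$ | converges in mean square |
| $\delta_-<\delta<\delta_+$ | diverges in mean from almost every initial condition |
| $\delta>\delta_+$ | converges in mean square |

The value $\delta_+$ is close to the worst-case threshold $1/2$ given by (4). At $\delta=0.2$ the margin is about $-0.051$, against the worst-case value $-0.06$ in (5). At $\delta=1$ it is at least $0.1$. With equal activation probabilities, the same costs have a positive margin for every $\delta>0$.

## 6 Conclusions

For i.i.d. activations and a small timescale gain, we determined exactly which Newton stepsizes give GIANT-ADMM a positive stability margin for all costs, and we computed the worst-case margin. The full step tolerates all activation rates, and no damped step does. Replacing the Hessians by their diagonals destroys this property in dimension at least two.

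The admissible gain $\gamma$ depends on the instance, and convergence for nonquadratic costs is local. Divergence is proved in mean, and hence pathwise in the deterministic case of unequal gains. We leave open almost sure divergence under random activations and the global behavior of the full step for nonquadratic costs.
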